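# Complete Relational Causal Discovery with Latent Confounders Is Possible Exactly for Nested Schemas

Claude

*Autonomous unpublished manuscript*

## Abstract

For i.i.d. data, latent confounders limit what conditional independence reveals about causal structure, but whatever it reveals can be computed. We determine when this remains true for relational data. The answer depends only on the entity-relationship diagram. Call a diagram *crossed* if some relational path fans out and later fans in, and *nested* otherwise. On every nested diagram, acyclic relational causal models with latent attributes admit a sound and complete discovery algorithm, their Markov equivalence is decidable, and their ancestral graphs have a finite first-order description. On every crossed diagram all three statements fail, already at a fixed hop threshold. A single many-to-many relationship is enough. On such a diagram, no algorithm, even with perfect independence tests on skeletons of its choice, can decide whether the independences establish that one attribute causes another.

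## 1 Introduction

Constraint-based causal discovery infers causal relations from conditional independences. For i.i.d. data, its theory extends fully to latent confounders. A maximal ancestral graph (MAG) represents the observed independences [Richardson and Spirtes, 2002], Markov equivalence can be tested efficiently [Ali et al., 2009], and the FCI algorithm finds every invariant edge mark [Spirtes et al., 2000, Zhang, 2008].

Relational data consist of interacting entities. A relational causal model is a template that produces one causal graph for each network of entities, or *skeleton*. Latent confounding matters especially here, since it is the usual alternative to an explanation by influence between entities. Negro et al. [2025] introduced latent relational causal models, lifted ancestral representations for them, and the RelFCI algorithm. Their guarantees are stated for lifted graphs of bounded hop length. Their aim raises a broader question: can an algorithm recover all the causal information in the independences that such a model generates?

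In this work, we answer this question for every entity-relationship diagram (Theorem 3). The answer is positive for nested diagrams, such as pupils within classes within schools. It is negative for all others, including the USER–REACTS–POST running example of Negro et al. On any such diagram we construct two models that differ in one feature: $X$ causes $Y$ in the first, while in the second the two are only confounded. The models are Markov equivalent if and only if a given computation never halts.

The same boundary determines whether the MAGs of a model can be lifted at all. On a crossed diagram, no first-order template describes them in general, whatever hop threshold it uses.

## 2 Related Work

Earlier work concerns either relational discovery or equivalence under latent variables. Maier et al. [2013, 2014] introduce abstract ground graphs and the RCD algorithm under causal sufficiency. Lee and Honavar [2015] show that abstract ground graphs can miss independences of the model. Lee and Honavar [2016] characterize Markov equivalence without latent variables, under path semantics, and give a sound and complete algorithm. Negro et al. [2025] define the model class that we study. Ejaz and Bareinboim [2026] allow relational confounding, but study identification of effects when the graph is given.

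For a single graph, Hu and Evans [2020] reduce Markov equivalence to conditions on at most three variables. Our positive result combines their criterion with the pruning of isomorphic subtrees, a standard device in model checking [Gajarský and Hliněný, 2015]. Zhang and Spirtes [2005] determine when a directed edge of a MAG can be made bidirected without changing its independences. Our Lemma 3 uses the same idea.

Undecidability from constraints on distances is known in the logic of metric spaces [Kutz et al., 2003]. Containment of path queries under injective semantics is also undecidable [Figueira and Romero, 2023]. Our reduction shares with such results the strategy of forbidding local errors in an encoded computation. The additional difficulties here are that skeletons carry no usable labels, a latent variable links all of its children, and equivalence must hold for every query on every skeleton.

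## 3 Background

### 3.1 Relational Data and Relational Causal Models

We use the framework of Maier et al. [2014]. A *diagram* $\Delta$ consists of entity classes, relationship classes, and cardinalities $\mathrm{card}(R,E)\in\{\text{ONE},\text{MANY}\}$. Each relationship class has two or more distinct participating entity classes. A *schema* is a diagram with attributes.

A *skeleton* $\sigma$ is a finite bipartite graph of entities and relationships, together called *items*. Each relationship is adjacent to one entity of each participating class. If $\mathrm{card}(R,E)=\text{ONE}$, each $E$-entity is adjacent to at most one $R$-relationship. We write $\mathrm{dist}$ for distance in $\sigma$.

A *relational path* is an alternating sequence of incident classes. It may not contain $[E,R,E]$, and it may contain $[R,E,R]$ only if $\mathrm{card}(R,E)=\text{MANY}$. Its steps are called *hops*. The classes along any non-backtracking walk in a skeleton form a relational path.

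Terminal sets follow *bridge burning semantics*. For $P=[P_0,\dots,P_k]$ and an item $i$ of class $P_0$, layer $0$ is $\{i\}$. Layer $j$ consists of the neighbors of layer $j-1$ that have class $P_j$ and lie in no earlier layer. The terminal set $P|_i$ is layer $k$.

A *latent relational causal model* (LRCM) has observed attributes, latent attributes, and dependencies $P.X\to[P_0].Y$. Its *ground graph* on $\sigma$ has an edge $j.X\to i.Y$ whenever $j\in P|_i$ for such a dependency. We say that $X$ *causes* $Y$ if a chain of dependencies leads from $X$ to $Y$.

### 3.2 Ancestral Graphs

Let $\mathbf A,\mathbf B,\mathbf Z$ be disjoint sets of nodes in a DAG. Every node counts as its own ancestor. A walk from $\mathbf A$ to $\mathbf B$ is *open* if no non-collider lies in $\mathbf Z$ and every collider lies in $\mathrm{An}(\mathbf A\cup\mathbf B\cup\mathbf Z)$. All nodes of an open walk lie in this ancestor set. By the moralization criterion [Lauritzen et al., 1990], $d$-connection is equivalent to the existence of an open walk, and also of an open path. Consequently,

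$$\mathbf A\perp\mathbf B\mid\mathbf Z\cup\mathbf Z'\ \text{ and }\ \mathbf Z'\cap\mathrm{An}(\mathbf A\cup\mathbf B\cup\mathbf Z)=\emptyset\quad\Longrightarrow\quad\mathbf A\perp\mathbf B\mid\mathbf Z.\tag{1}$$

Let $a,b$ be observed nodes and $I$ a set of other observed nodes. An *inducing walk for $(a,b,I)$* is a walk from $a$ to $b$ whose inner observed nodes are colliders and whose colliders lie in $\mathrm{An}(\{a,b\}\cup I)$. Such a walk exists if and only if no observed superset of $I$ separates $a$ and $b$. Indeed, an inducing walk is open given every such superset. Conversely, a path that is open given all observed nodes of $\mathrm{An}(\{a,b\}\cup I)\setminus\{a,b\}$ is inducing.

The MAG of the DAG joins $a$ and $b$ when there is an inducing walk for $(a,b,\emptyset)$. The edge is directed if one endpoint is an ancestor of the other, and bidirected otherwise. The MAG has the same observed separations as the DAG [Richardson and Spirtes, 2002].

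Hu and Evans [2020, Corollary 3.2.1 and Proposition 3.3] show that the equivalence class of a MAG is determined by the following information: which sets $S$ of two or three nodes contain a pair $a,b$ that can be separated by a superset of $S\setminus\{a,b\}$. This gives the form we use.

**Fact 1.** *Two DAGs on the same observed nodes have the same observed separations if and only if they have inducing walks for the same triples $(a,b,I)$ with $|I|\le1$.*

### 3.3 Assumptions for Relational Causal Discovery

We adopt the structural assumptions of Negro et al. [2025]:

- The dependencies are acyclic on attribute classes.
- No dependency joins two latent attributes.
- Every dependency has at most $h$ hops, for a known *hop threshold* $h$.
- There is no selection bias, and independence coincides with $d$-separation.

The latent attributes, including their number, are unknown to the learner.

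## 4 Complete Discovery with Latent Variables

We first define the problem, and then treat nested and crossed diagrams in turn. Proofs not given here are in Appendix A.

### 4.1 Equivalence, Completeness and Templates

**Definition 1 (Markov equivalence).** Two LRCMs with the same diagram and observed attributes are *Markov equivalent* if, on every skeleton, their ground graphs have the same separations among observed variables.

**Definition 2 (Sound and complete discovery).** A *discovery algorithm* for $\Delta$ receives the observed attributes and $h$. It may ask finitely many separation queries about observed variables on skeletons of its choice, and must then halt. It is *sound and complete* if it always outputs exactly the pairs $(X,Y)$ of observed attributes such that $X$ causes $Y$ in every LRCM with threshold $h$ that is Markov equivalent to the true one.

Relational $d$-separation [Maier et al., 2014] records only the independences common to all skeletons. With latent variables, this discards information that is present in the data.

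**Example.** Give users attributes $X,Y$, and give reactions an attribute $C$ that causes the reacting user's $Y$. Let one latent attribute of reactions cause $C$ and that user's $X$. Let another cause $C$ and that user's $Y$. A second model adds a latent attribute of users that causes $X$ and $Y$.

If a user has a reaction, the route through $C$ can replace the new confounder in any open path. So the models differ only at users without reactions, where $X\perp Y$ holds in the first model alone. They have the same relational $d$-separations, because $[U].X$ and $[U].Y$ are inseparable in both at a user with one reaction. Yet data on inactive users distinguish them. Definitions 1 and 2 keep such information.

**Definition 3 (Ancestral template).** An *ancestral template* for an LRCM gives a first-order formula $\varphi(i,j)$ for each ordered pair of observed attributes $X,Y$ and each edge type. The formulas may use adjacency, item classes and equality. On every skeleton, $\varphi(i,j)$ must hold exactly when the MAG of the ground graph has that edge between $i.X$ and $j.Y$.

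Membership in a terminal set is first-order definable. Templates therefore include every description by finitely many relational paths.

**Definition 4 (Nested and crossed diagrams).** If $\mathrm{card}(R,E)=\text{MANY}$, a hop $[E,R]$ is a *fan-out* and a hop $[R,E]$ is a *fan-in*. A *crossing path* is a relational path that starts with a fan-out and ends with a fan-in. A diagram is *crossed* if it has a crossing path, and *nested* otherwise.

Every many-to-many relationship gives a crossing path. So does the cross-classification of pupils by school and neighborhood. Nested diagrams may have cycles, for example cycles of one-to-one relationships.

### 4.2 Nested Diagrams

On a nested diagram, any question about three variables can be settled on a small skeleton.

**Lemma 1.** *Let $\Delta$ be nested. There is a computable function $N(n,h)$ with the following property. Given a skeleton $\sigma$ with at most three marked items, there is a subskeleton $\sigma'$ that contains them and has at most $N(n,h)$ items. For every LRCM with $n$ observed attributes and threshold $h$, and every $(a,b,I)$ on the marked items:*

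1. *every inducing walk on $\sigma'$ is an inducing walk on $\sigma$;*
2. *if there is an inducing walk on $\sigma$, there is one on $\sigma'$.*

Call two latent attributes *twins* if they have the same class and the same incoming and outgoing dependencies. A walk through one twin can be rerouted through the other. Deleting a twin therefore changes neither the observed separations nor the causal relations among observed attributes. For given observed attributes and $h$, there are finitely many twin-free LRCMs up to renaming of latent attributes.

**Algorithm 1.**

1. List the twin-free LRCMs with the given observed attributes and threshold $h$.
2. Ask all separation queries on all skeletons with at most $N(n,h)$ items.
3. Keep the models that agree with every answer, and output the causal relations they share.

**Theorem 1.** *Let $\Delta$ be nested. Inequivalent LRCMs differ on a skeleton with at most $N(n,h)$ items. Hence Markov equivalence is decidable, and Algorithm 1 is sound and complete. Moreover, every LRCM has an ancestral template.*

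*Proof.* Suppose that two models differ on $\sigma$. By Fact 1, they differ on the existence of an inducing walk for some $(a,b,I)$ with $|I|\le1$. Mark the items of these variables. By Lemma 1, the models also differ on $\sigma'$. Thus Algorithm 1 keeps exactly the twin-free members of the equivalence class.

For a fixed LRCM, ground edges are first-order definable. So is ancestry, because directed paths have bounded length. By Lemma 1, two nodes adjacent in the MAG are joined by an inducing path that meets at most $N(n,h)$ items. Such paths have bounded length, so their existence is first-order definable. ∎

Algorithm 1 shows that complete discovery is possible. We make no claim that it is efficient.

### 4.3 Crossed Diagrams

Fix a crossing path $Q$ with $\ell$ hops and first class $E$. All attributes in this subsection belong to $E$.

For an $E$-entity $i$, let $T_k(i)$ be the union of the sets $P|_i$ over all relational paths $P$ from $E$ to $E$ with exactly $k$ hops. In every skeleton,

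$$\mathrm{dist}(i,j)=k\ \Longrightarrow\ j\in T_k(i)\ \Longrightarrow\ \mathrm{dist}(i,j)\le k\tag{2}$$

for $E$-entities $i,j$, and $i\notin T_k(i)$ for $k\ge1$. The first implication holds because an item on a shortest path cannot occur in an earlier layer.

For a set $J$ of hop counts, $\alpha@J\to Y$ denotes the dependencies $P.\alpha\to[E].Y$ for all such paths $P$ with hop count in $J$. A *coupling* $\langle\alpha@J,\beta@J'\rangle$ is a new parentless latent attribute $U$ with dependencies $U@J\to\alpha$ and $U@J'\to\beta$. Thus $m.U$ is a parent of $i.\alpha$ exactly when $m\in T_k(i)$ for some $k\in J$. A coupling may have just one entry. In ground graphs, $a\leftrightarrow b$ abbreviates $a\leftarrow m.U\to b$.

The first obstacle is that MAG adjacency can express connectivity.

**Proposition 1.** *Some LRCM over $\Delta$ with four observed attributes and threshold $10\ell$ has no ancestral template.*

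To encode computation, we use a problem about finite metric spaces. Let $K$ be a finite set of positive rationals with subsets $K_0,K_1$. Let $d,L$ be positive integers, and let $\Omega$ be a finite set of nonempty words over $K$. A *solution* for $\Omega$ is a finite metric space $(V,\delta)$ such that:

- **(S1)** Every distance in $(0,L]$ belongs to $K$.
- **(S2)** No sequence of points has consecutive distances that spell a word of $\Omega$.
- **(S3)** Some sequence $p_1,\dots,p_m$ with $m\ge3$ has all consecutive distances at most $d$, with $\delta(p_1,p_2)\in K_0$ and $\delta(p_{m-1},p_m)\in K_1$.

A solution is *proper* if, for each point $p$ and each $k\in K$, at most one point is at distance $k$ from $p$.

Fix a universal Turing machine. We say that $w$ *halts* if this machine halts on input $w$.

**Lemma 2.** *There are fixed $K,K_0,K_1,d,L$, and sets $\Omega_w$ computable from $w$, such that:*

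1. *$2d<L$, $\max K<L$, and all elements of $K_0\cup K_1$ are at most $d$.*
2. *If $k\in K$ and $2k$ is a sum of at most three elements of $K$, then that sum is $k+k$.*
3. *$\Omega_w$ contains every word $kk'k$ with $k\ne k'$.*
4. *If $w$ halts, $\Omega_w$ has a proper solution. Otherwise it has no solution.*

Rescale so that $d$, $L$ and all elements of $K$ are multiples of $4\ell$.

We now build two LRCMs. Their observed attributes are $X,Y,H,W$ and the *cell attributes*

$$S,\ A,\ F,\ B,\ B',\quad\text{and}\quad B_{\omega,j}\ \ (\omega\in\Omega_w,\ 0<j<|\omega|).$$

Put $B_{\omega,0}=B$ and $B_{\omega,|\omega|}=B'$. Both models contain $H@0\to Y$, and $\alpha@L\to Y$ for every cell attribute $\alpha$. Both also contain three groups of couplings.

*Chain couplings:*
$$\langle X@0,H@0\rangle,\quad\langle S@0,H@L\rangle,\quad\langle A@0,S@K_0\rangle,$$
$$\langle A@[0,d/2]\rangle,\quad\langle A@0,F@K_1\rangle,\quad\langle F@0,W@0\rangle.$$

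*Violation couplings:*
$$\langle B@0,Y@L\rangle,\quad\langle B@0,B'@([1,L]\setminus K)\rangle,\quad\langle B'@[0,L]\rangle,\quad\langle B'@0,W@0\rangle,$$
$$\langle B_{\omega,j-1}@0,\ B_{\omega,j}@\omega_j\rangle\qquad(\omega\in\Omega_w,\ 1\le j\le|\omega|).$$

*Fence couplings:*
$$\langle H@0,Y@[1,2L]\rangle,\quad\langle Y@[0,2L]\rangle,$$
$$\langle\alpha@0,Y@([0,2L]\setminus\{L\})\rangle\qquad(\alpha\in\{S,A,F\}).$$

The model $\mathcal M_w$ has in addition $X@0\to Y$. The model $\mathcal M'_w$ has the coupling $\langle X@0,Y@0\rangle$ instead. Both are acyclic, their latent attributes have no parents, and their threshold $h_\Delta=2L$ does not depend on $w$.

The idea is as follows. Call $T_L(g)$ the *cells* of an $E$-entity $g$. A chain of cells as in (S3) gives a collider path from a $W$-variable to $g.X$ through parents of $g.Y$. Such a path distinguishes $g.X\to g.Y$ from $g.X\leftrightarrow g.Y$, provided that its first node can be separated from $g.Y$. Any violation of (S1) or (S2) prevents that separation. The fences prevent it for all other nodes at which such a path could start.

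**Lemma 3.** *If $w$ does not halt, then $\mathcal M_w$ and $\mathcal M'_w$ are Markov equivalent.*

**Lemma 4.** *If $w$ halts, there are a skeleton, an entity $g$ and four separation queries such that $g.X$ is an ancestor of $g.Y$ in every DAG that answers those queries as $\mathcal M_w$ does.*

**Theorem 2.** *Let $\Delta$ be crossed. For LRCMs with threshold $h_\Delta$, Markov equivalence is $\Pi^0_1$-complete, and there is no sound and complete discovery algorithm.*

*Proof.* If $w$ does not halt, then by Lemma 3 the model $\mathcal M_w$ is equivalent to $\mathcal M'_w$, in which $X$ causes nothing. If $w$ halts, then by Lemma 4, $X$ causes $Y$ in every model equivalent to $\mathcal M_w$.

So the two models are equivalent exactly when $w$ does not halt. Inequivalence is semidecidable by enumerating skeletons, which gives $\Pi^0_1$-completeness.

The answers of $\mathcal M_w$ to separation queries are computable from $w$. A sound and complete algorithm, run on these answers, would output $(X,Y)$ exactly when $w$ halts. ∎

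The four queries of Lemma 4 are tests between ordinary relational variables of at most $L$ hops, evaluated at $g$. The impossibility therefore persists if both the oracle and the notion of equivalence are restricted to such tests on specified skeletons.

### 4.4 The Dichotomy

**Theorem 3.** *For every diagram $\Delta$, the following are equivalent.*

1. *$\Delta$ is nested.*
2. *There is a sound and complete discovery algorithm for LRCMs over $\Delta$.*
3. *Markov equivalence of LRCMs over $\Delta$ is decidable.*
4. *The size of a smallest skeleton on which two inequivalent LRCMs differ is bounded by a computable function of the two models.*
5. *Every LRCM over $\Delta$ has an ancestral template.*

*If $\Delta$ is crossed, statements 2–5 fail already at the fixed threshold $h_\Delta$.*

*Proof.* Theorem 1 shows that statement 1 implies the others. If $\Delta$ is crossed, Theorem 2 refutes statements 2 and 3. It also refutes statement 4, which implies statement 3. Proposition 1 refutes statement 5, and $10\ell\le h_\Delta$. ∎

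## 5 Conclusion

With latent confounders, complete relational causal discovery is possible exactly on nested diagrams. On crossed diagrams, every sound algorithm sometimes misses a causal relation that the independences determine. Further orientation rules or a larger lifted hop threshold cannot change this.

The result concerns independences on individual skeletons under bridge burning semantics. We have not classified the coarser oracle that reports only independences common to all skeletons, nor the corresponding problem under path semantics. The constant $h_\Delta$ is very large, and its least possible value is also open.

## Appendix A Proofs

### A.1 Proof of Lemma 1

**Step 1: restriction to a neighborhood.** A directed path ending at an observed variable has fewer than $2n$ edges. Its items therefore lie within distance $2nh$ of its end.

Put $\rho=(2n+1)h$. Keep the items within distance $\rho$ of a marked item, together with all participants of the relationships kept. Terminal sets of at most $h$ hops are unchanged for base items within distance $2nh$ of the marks. So the ancestors of the marked observed variables, and the edges among them, are unchanged. This preserves inducing walks. Every remaining item is within distance $\rho+1$ of a mark.

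**Step 2: a small core with hanging trees.** Let the *core* consist of the remaining items that can be reached from a mark without a fan-out. Every step that leaves the core is a fan-out. A non-backtracking walk that leaves the core and returns would therefore spell a crossing path. Hence each component outside the core is a tree attached to the core by one edge. These trees have depth at most $\rho+1$.

We next bound degrees in the core. Suppose that an entity $e$ has three neighbors $r_1,r_2,r_3$ of the same class, all reachable from the same mark without a fan-out. Each step $e\to r_j$ is a fan-out. Choose a simple path $\pi_j$ without fan-outs from the mark to $r_j$, and append the step $r_j\to e$. This gives three distinct non-backtracking walks.

If neither of two such walks is a prefix of the other, delete their common prefix and join the remainders. The result is a non-backtracking walk from $e$ to $e$ that starts with a fan-out and ends with a fan-in, which is impossible. So the three walks are ordered by the prefix relation. The longest $\pi_j$ then visits $e$ twice, which is also impossible.

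Thus, if $\Delta$ has $q$ classes, every core item has at most $6q$ core neighbors. Shortest paths between core items stay in the core. So the core has at most $3(6q)^{\rho+2}$ items.

**Step 3: pruning.** Suppose that an item $e$, inside or outside the core, has three hanging subtrees that are isomorphic as rooted trees labeled by classes. Their roots have the same class, so $e$ is an entity. Deleting the third subtree leaves a valid skeleton.

Terminal-set membership between the remaining items is unchanged. A traversal from outside the subtree can enter it only through $e$, and cannot leave it because $e$ is then in an earlier layer. So the new ground graph is an induced subgraph of the old one. This gives property 1.

For property 2, write the variables of the three subtrees as $(z,\nu)$ with $\nu\in\{1,2,3\}$. Permuting the subtrees is an automorphism. Hence an edge from $(z,\nu)$ to $(z',\nu')$ depends only on $z$, $z'$ and whether $\nu=\nu'$. Edges to and from other variables do not depend on $\nu$.

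Any walk can therefore be re-indexed, node by node, to use only $\nu\in\{1,2\}$, with the same edge directions. Applied to directed walks, this shows that if $(z,\nu)$ was an ancestor of a marked variable, then $(z,1)$ and $(z,2)$ still are. It also shows that ancestors outside the subtrees remain ancestors. Applied to an inducing walk, re-indexing then gives an inducing walk.

Repeat until no item has three isomorphic hanging subtrees. By induction on depth, there are finitely many class-labeled rooted trees of a given depth with this property, and they can be listed effectively. Each core item carries at most two copies of each. This gives a computable bound $N(n,h)$. ∎

### A.2 Cables and the Proof of Proposition 1

Let $\tilde Q$ be the reverse of $Q$. Since $Q$ starts with a fan-out and ends with a fan-in, each concatenation $(Q\tilde Q)^j$ is a relational path from $E$ to $E$. It reads the same in both directions.

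A *cable* of length $2\ell j$ between two $E$-entities is a path of new items with this class sequence. Relationships of higher arity are completed with new entities, called *leaves*. Turning the vertices of a finite graph into $E$-entities and its edges into cables gives a valid skeleton. In such a skeleton, every vertex $i$ satisfies

$$T_k(i)=\{j\text{ of class }E:\ \mathrm{dist}(i,j)=k\}.\tag{3}$$

To see this, let $j\in P|_i$, where $P$ has $k$ hops. Tracing back through the layers gives a simple path from $i$ to $j$ that spells $P$. If $j$ is not a leaf, every simple path from $i$ to $j$ spells a prefix of $Q\tilde QQ\tilde Q\cdots$. A shortest path with fewer than $k$ steps would then spell a proper prefix of $P$ and place $j$ in an earlier layer. So $\mathrm{dist}(i,j)=k$. If $j$ is a leaf, apply this argument to its only neighbor. The other inclusion is (2).

Suppose also that a vertex $g$ is joined to every other vertex by a cable, and that these cables all have length $D$. Then $T_D(g)$ is exactly the set of other vertices. The only further items at distance $D$ are leaves on the last relationships of those cables. They do not have class $E$, because the $E$-participant of such a relationship is a vertex.

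*Proof of Proposition 1.* Put $u=2\ell$. Take observed attributes $A,B,W,Y$, dependencies $A@5u\to Y$ and $B@5u\to Y$, and couplings

$$\langle B@0,Y@5u\rangle,\quad\langle B@0,A@u\rangle,\quad\langle A@[0,2u]\rangle,\quad\langle A@0,W@0\rangle.$$

Let $G$ be a finite graph with distinct vertices $a,b$. Turn its edges into cables of length $4u$. Join a new vertex $a'$ to $a$ by a cable of length $u$. Join a new vertex $g$ to all others by cables of length $5u$.

An inducing path from $g.Y$ to $b.W$ is a bidirected path through $A$- and $B$-variables of vertices other than $g$. By (3), the available bidirected edges are:

- those from $g.Y$ to every such $B$-variable;
- $a.B\leftrightarrow a'.A$ and $a'.B\leftrightarrow a.A$;
- $v.A\leftrightarrow v'.A$, where $vv'$ is an edge of $G$ or is $aa'$;
- $b.A\leftrightarrow b.W$.

So $g.Y$ and $b.W$ are adjacent in the MAG exactly when $a$ and $b$ are connected in $G$. The skeleton replaces vertices and edges by fixed finite gadgets, so it is first-order interpretable in $(G,a,b)$. A template would thus define reachability in finite undirected graphs in first-order logic. This is impossible [Libkin, 2004]. ∎

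### A.3 Proof of Lemma 2

**A universal recurrence.** We first construct a finite alphabet $\Sigma$, a set of *halting letters*, and maps $f_0,f_1:\Sigma^2\to\Sigma$. From $w$ we compute letters $x_1,\dots,x_s$ with $s\ge2$, and set

$$x_t=f_{t\bmod2}(x_{t-1},x_{\lfloor t/2\rfloor})\qquad(t>s).$$

The construction will ensure that $w$ halts exactly when some $x_t$ with $t>s$ is a halting letter.

Group the machine's tape cells in pairs, and shift the grouping by one cell at each step. This simulates the machine by a rule

$$a_1\cdots a_m\ \mapsto\ \phi(\square,a_1)\,\phi(a_1,a_2)\cdots\phi(a_m,\square),$$

where $\square$ is the blank symbol. A letter has a visible part and a register. The visible part is a symbol, a padding mark $*$, or an end marker $\#$. The register holds a symbol.

If $x_{2j-1}$ has register $a'$, define $x_{2j}$ and $x_{2j+1}$ by the following table.

| Visible part of $x_j$ | Visible parts of $x_{2j},x_{2j+1}$ | Their register |
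|---|---|---|
| a symbol $a$ | $\phi(a',a),\ *$ | $a$ |
| $*$ | $*,\ *$ | $a'$ |
| $\#$ | $\phi(a',\square),\ \#$ | $\square$ |

This has the required form, since $x_{2j+1}$ can copy the register of $x_{2j}$.

Call $x_{2^k}\cdots x_{2^{k+1}-1}$ a *row*. Let $x_1\cdots x_s$ end with a full row that holds the padded initial configuration, followed by $\#$ with register $\square$. Each later row then holds the next configuration. The halting letters are those showing the halting state, which we take to differ from the initial state.

**Colors and labels.** Let $\Gamma$ be the graph on the positive integers with *links* $\{t-1,t\}$ for $t\ge2$ and *rungs* $\{\lfloor t/2\rfloor,t\}$ for $t\ge3$. Its degree is at most $5$. So its vertices can be given identifiers from a fixed finite set such that distinct vertices within distance $6$ have different identifiers.

Position $t$ has phase *first* if $t=1$, *input* if $2\le t\le s$, and *later* if $t>s$. A *color* is any tuple of an identifier, a letter, a parity and a phase. A *label* is any triple $(\tau,c,c')$ with distinct colors $c,c'$ and type $\tau\in\{\text{link},\text{rung},2,3\}$.

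Number the labels $1,2,\dots$. Identify label number $j$ with the rational $\gamma+10^{-j}$, where $\gamma$ is $10$, $11$, $19$ or $28$ for the four types respectively. Let $K$ be the set of labels, and put $d=11$ and $L=35$. The labels at most $d$ are exactly the links.

Let $K_0$ consist of the links in which $c$ has phase first and $c'$ has phase input. Let $K_1$ consist of the links in which $c'$ has phase later and a halting letter. Property 1 is immediate. Property 2 follows by comparing the decimal digits of fractional parts.

**Forbidden words.** A *reading* of a word $\lambda_1\cdots\lambda_m$ is a color sequence $c_0,\dots,c_m$ such that $c_{j-1},c_j$ are the two colors of $\lambda_j$. Step $j$ goes *up* if $\lambda_j=(\tau,c_{j-1},c_j)$, and *down* otherwise. A reading is determined by the word and its first color. It is *good* if all its contiguous parts obey the following rules.

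- **(G1)** No step goes down from a color of phase first. Two consecutive link steps in opposite directions return to the color they started from.
- **(G2)** For $1\le t\le s+1$, a run of $t-1$ up links from a color of phase first ends at a color with the parity and phase of position $t$. If $t\le s$, that color has letter $x_t$. An up link from a later color ends at a later color of the opposite parity.
- **(G3)** After two up links from a color $c$ of phase first, a step back to $c$ must be a down rung.
- **(G4)** Start at a color $c$, take a down link and a down rung, and then, if $c$ is even, an up link. A next step back to $c$ must be an up rung.
- **(G5)** Suppose that an up link from $c^-$ to a later color $c$ is followed by a down rung to $b$. Then the letter of $c$ is $f_\epsilon$ applied to the letters of $c^-$ and $b$, where $\epsilon$ is the parity of $c$.

Let $\Omega_w$ consist of all words $kk'k$ with $k\ne k'$, and all nonempty words of length at most $s+11$ that have no good reading. This set is computable and has property 3. It remains to prove property 4.

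**Halting gives a proper solution.** Let $m>s$ be a position with a halting letter. Put $V=\{1,\dots,m\}$, and let $c_t$ be the true color of position $t$.

If $t<t'$ are within distance $3$ in $\Gamma$, let $\delta(t,t')$ be the label $(\tau,c_t,c_{t'})$. Here $\tau$ is the edge type if they are adjacent, and their distance in $\Gamma$ otherwise. Give all other pairs distance $36$.

This is a metric. Two links or rungs sum to more than $20$, while their outer endpoints are at distance less than $20$. A link or rung and a label of type $2$ sum to more than $29$, while their outer endpoints are at distance less than $29$. Every other sum of two nonzero distances exceeds $36$.

Positions with the same color within distance $6$ in $\Gamma$ coincide. This gives properness and excludes the words $kk'k$. It also shows that, in (G3) and (G4), a return to the starting color is a return to the starting position. The true colors along every sequence of labeled steps therefore form a good reading, and (S2) holds. Conditions (S1) and (S3) are immediate.

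**A solution gives halting.** In a solution, call a pair of points an *edge* if its distance is in $K$. Every walk with at most $s+11$ edges has a good reading.

Call a point $v$ *colored* if it has edges $vv'$ and $vv''$ whose labels have different unordered pairs of colors. Fix the *detour* $v,v',v,v'',v$ for each such point. The detour has a reading, so the two pairs share exactly one color $c(v)$. Every reading of the detour starts and ends at $c(v)$.

If two colored points form an edge, read that edge between their detours. This shows that its label has their two colors, which are therefore distinct. By prefixing a detour, we also see that the colors $c(\cdot)$ form a good reading along every walk of at most $s+7$ edges through colored points.

Labels in $K_0$ and in $K_1$ have different color pairs. By (S3), an edge of each kind lies in one component of the graph of links. Join these two edges by a shortest path of links. This gives a simple path $p_1,\dots,p_m$ of links, with $m\ge3$, first label in $K_0$ and last label in $K_1$.

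The color pair changes somewhere along this path, so some inner point is colored. If an inner point $p_t$ is colored, then $p_t,p_{t+1},p_{t-1}$ form a triangle of edges by (S1). Reading this triangle between two detours at $p_t$ gives three distinct colors. Its edges thus have distinct color pairs, so $p_{t-1}$ and $p_{t+1}$ are colored. It follows that every $p_t$ is colored. Write $c_t=c(p_t)$.

Since $c_{t-1}\ne c_{t+1}$, rule (G1) makes all steps of the path go in the same direction. If they went down, $c_2$ would have phase first and the second step would violate (G1). So they go up, and $c_1$ has phase first. By (G2), every $c_t$ has the parity and phase of position $t$, and has letter $x_t$ if $t\le s$.

We claim that the step from $p_t$ to $p_{\lfloor t/2\rfloor}$ is a down rung for every $t\ge3$. For $t=3$ this is (G3). For $t\ge4$, the induction hypothesis gives a walk from $p_t$ to $p_{\lfloor t/2\rfloor}$ made of a down link, a down rung and, if $t$ is even, an up link. Hence

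$$0<\delta(p_t,p_{\lfloor t/2\rfloor})<11+12+11<L.$$

The pair is an edge by (S1), and (G4) proves the claim.

By (G5) and induction, $c_t$ has letter $x_t$ for every $t$. The last label is in $K_1$, so $m>s$ and $x_m$ is a halting letter. ∎

### A.4 Proof of Lemma 3

Fix a skeleton and an $E$-entity $g$. Let $\Pi$ consist of $g.H$ and all cell attributes at cells of $g$. These are the observed parents of $g.Y$ other than $g.X$.

Let $D$ be the component of $g.H$ in the bidirected graph on $\Pi$. By the list of couplings, $D$ contains only $g.H$ and $S$-, $A$- and $F$-variables at cells.

**Claim.** *Suppose that $v\notin D\cup\{g.X,g.Y\}$ and that $v\leftrightarrow z$ for some $z\in D$. Then a bidirected walk with inner nodes in $\Pi$ joins $v$ to $g.Y$. It uses only couplings common to both models.*

*Proof.* There are four possible kinds of $v$.

*Case 1: $v=i.\alpha$ with $\alpha\in\{S,A,F\}$.* The item $i$ is not a cell, since otherwise $v\in D$. The edge to $z$ must then come from one of the three chain couplings that involve $A$. So $i$ is within distance $2d<L$ of a cell, and $\mathrm{dist}(g,i)\le2L$. Since $i$ is not a cell, (2) gives $\mathrm{dist}(g,i)\ne L$. A fence then gives $v\leftrightarrow g.Y$.

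*Case 2: $v=g'.H$ with $g'\ne g$.* The edge comes from $\langle S@0,H@L\rangle$ at a common cell of $g$ and $g'$. So $1\le\mathrm{dist}(g,g')\le2L$, and a fence gives $v\leftrightarrow g.Y$.

*Case 3: $v=g'.Y$ with $g'\ne g$.* The edge comes from a fence at the item of $z$. That item is within distance $2L$ of both $g$ and $g'$. So $\langle Y@[0,2L]\rangle$ gives $v\leftrightarrow g.Y$.

*Case 4: $v=i.W$ with $i.F\in D$.* The $B'$-variables at all cells share a latent parent at $g$, and $i.B'\leftrightarrow i.W$. It therefore suffices to join $g.Y$ through $\Pi$ to the $B'$-variable at any cell. Suppose that this is impossible.

We have $g.Y\leftrightarrow j.B$ for every cell $j$. By (2) and the violation couplings, the cells with the metric $\mathrm{dist}$ then satisfy (S1) and (S2).

Moreover, if $j,j'$ are cells with $j\in T_k(j')$ and $k\in K$, then $\mathrm{dist}(j,j')=k$. Otherwise their distance is some $k'\in K$ with $k'\ne k$. The sequence $j,j',j,j'$ would then follow the couplings of the word $kk'k$ from $B$ to $B'$.

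Now take a bidirected path in $D$ from $g.H$ to $i.F$. Consider its first $F$-variable and the last $S$-variable before that. Between them lie one or more $A$-variables and nothing else. Consecutive $A$-variables belong to cells at distance at most $d$. By the previous paragraph, the $S$–$A$ step has distance in $K_0$, and the $A$–$F$ step has distance in $K_1$. So (S3) holds, and the cells form a solution. This contradicts Lemma 2 and proves the claim. ∎

We now pass from the ground graph of $\mathcal M_w$ to that of $\mathcal M'_w$ by replacing $g.X\to g.Y$ with $g.X\leftrightarrow g.Y$, one entity $g$ at a time. The claim holds in all intermediate graphs. Consider one replacement, and a path from $a$ to $b$ that is open given $\mathbf Z$ in either of the two graphs involved. We construct an open walk in the other.

The observed ancestors of $\{a,b\}\cup\mathbf Z$ are the same in both graphs, except possibly for $g.X$. If the path avoids the connection between $g.X$ and $g.Y$, then $g.X$ is not an inner node, and the path is open in both graphs. If the path uses this connection and ends at $g.X$, we simply exchange the connection.

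Otherwise, after reversing the path if necessary, it contains $g.H\leftrightarrow g.X$ followed by the connection into $g.Y$. Since $g.Y$ lies on an open path, all of $\Pi$ lies in the ancestor set in both graphs. Let $z\leftrightarrow\cdots\leftrightarrow g.H$ be the maximal bidirected segment within $D$ just before $g.X$.

If $z$ is an endpoint or a non-collider, replace the part from $z$ to $g.Y$ by the edge $z\to g.Y$.

If $z$ is a collider, it is preceded by an edge $v\leftrightarrow z$, because all its parents are latent. Here $v\notin D$ by maximality, and $v\notin\{g.X,g.Y\}$ because the path is simple. Replace the part from $v$ to $g.Y$ by the walk from the claim.

In both cases, the retained nodes keep their collider status and all new colliders lie in $\Pi$. The resulting walk avoids $g.X$ and is open in both graphs. ∎

### A.5 Proof of Lemma 4

Let $(V,\delta)$ be a proper solution. Join two points by a cable of length $\delta(p,p')$ whenever this number is in $K$. Join a new vertex $g$ to every point by a cable of length $L$.

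By Appendix A.2, the cells of $g$ are exactly the points of $V$. A path between points that passes through $g$ has length at least $2L$. So, by the triangle inequality, $\mathrm{dist}(p,p')=\delta(p,p')$ if $\delta(p,p')\le L$, and $\mathrm{dist}(p,p')>L$ otherwise.

The next claim prevents latent variables inside cables from creating unintended edges.

**Claim.** *No item is at the same distance $k\in K$ from two distinct points $p,p'$.*

*Proof.* Suppose that an item is. Shortest paths from it to $p$ and $p'$ avoid $g$, since $k<L$. Let $r$ and $r'$ be the first points of $V$ on these paths.

If $r=r'$, then $\delta(r,p)=\delta(r,p')\le k$, which contradicts properness. Otherwise the item lies on the cable between $r$ and $r'$, or is a leaf attached to it. Thus

$$2k=\delta(p,r)+\delta(r,r')+\delta(r',p')+\varepsilon,\qquad\varepsilon\in\{0,2\}.$$

All labels are divisible by $4$, so $\varepsilon=0$. By property 2 of Lemma 2, exactly one outer term vanishes, say $p=r$, and $\delta(r,r')=\delta(r',p')=k$. Properness gives $p'=r=p$, a contradiction. ∎

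Let $\mathbf W=\{p.W:p\in V\}$, and let $\mathbf C$ consist of all cell attributes at points of $V$. We show that $\mathcal M_w$ gives the following four answers:

$$\begin{aligned}
&\text{(i)}\ \ g.Y\perp\mathbf W\mid\mathbf C\cup\{g.H,g.X\},&\qquad&\text{(ii)}\ \ g.Y\not\perp\mathbf W\mid\mathbf C\cup\{g.H\},\\
&\text{(iii)}\ \ g.Y\not\perp\mathbf W\mid\mathbf C,&&\text{(iv)}\ \ g.X\perp\mathbf W\cup\mathbf C.
\end{aligned}$$

These are tests between relational variables at $g$, because $V=P|_g$ for $P=(Q\tilde Q)^{L/2\ell}$.

*Answer (i).* Suppose not, and take a shortest open path from $g.Y$ to $\mathbf W$. The only observed ancestors of the query variables are those variables themselves. So all inner observed nodes are conditioned on, and are colliders. The path is therefore bidirected.

By (3), no fence joins $g.Y$ to another query variable, so the first edge leads to a $B$-variable. Until it reaches $\mathbf W$, the path can then visit only the attributes $B$, $B'$ and $B_{\omega,j}$. It must visit $B'$. Consider the segment from the last $B$-variable before the first $B'$-variable to that $B'$-variable.

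By (3) and (S1), this segment cannot use the coupling for $[1,L]\setminus K$. So it uses the couplings of a single word $\omega$. Call $B_{\omega,j}$ level $j$. By (3) and the claim, a latent variable of the $j$th coupling has at most one child in $\mathbf C$ at level $j$. It also has at most one child at level $j-1$. Hence each edge of the segment joins some $p.B_{\omega,j-1}$ to some $p'.B_{\omega,j}$ with $\delta(p,p')=\omega_j$.

By properness, each node has at most one neighbor at each adjacent level. A simple path therefore cannot turn back, and the segment passes through the levels in order. Its points spell $\omega$, which contradicts (S2).

*Answers (ii) and (iii).* Take the points from (S3). All cable lengths are multiples of $4\ell$, so the midpoint of each cable has class $E$. This gives the walk

$$g.H\leftrightarrow p_1.S\leftrightarrow p_2.A\leftrightarrow\cdots\leftrightarrow p_{m-1}.A\leftrightarrow p_m.F\leftrightarrow p_m.W.$$

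Prefixing $g.Y\leftarrow g.X\leftrightarrow g.H$ proves (ii). Prefixing $g.Y\leftarrow g.H$ proves (iii).

*Answer (iv).* The variable $g.X$ and the set $\mathbf W\cup\mathbf C$ have no common ancestor.

Finally, take any DAG that satisfies (i)–(iv), and suppose that $g.X$ is not an ancestor of $g.Y$ in it. By (iv), $g.X$ is then not an ancestor of $\{g.Y\}\cup\mathbf W\cup\mathbf C$.

If $g.X$ is not an ancestor of $g.H$, then (1) removes $g.X$ from the conditioning set in (i). This contradicts (ii).

If $g.X$ is an ancestor of $g.H$, then $g.H$ is not an ancestor of $\{g.Y\}\cup\mathbf W\cup\mathbf C$ either. Now (1) removes both variables from the conditioning set in (i). This contradicts (iii).

Hence $g.X$ is an ancestor of $g.Y$. ∎
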